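\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{propos}[defn]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\W}{\mathbb{W}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\FM}{\widehat{P}^{\mathrm{FM}}}
\allowdisplaybreaks

\title{The Price of Confidence for Flow-matching Generative Models:\\
Sharp Wasserstein Deviation Bounds for Every Distribution}
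\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching is known to learn a distribution $P$ in Wasserstein-$p$ distance at a rate set by its intrinsic dimension. The existing high-probability guarantee, however, needs bounded support and charges $(\log(1/\xi)/n)^{1/(2p)}$ for confidence $1-\xi$, whatever the geometry of the data. We determine this price of confidence for every $p\ge1$ and every distribution with a finite $p$-th moment on a Polish space. Our main theorem concerns the empirical measure $P_n$, which these models are trained to reproduce. If $M_n$ is a median of $\W(P_n,P)$ and $\eta\in(0,1]$, then with probability at least $1-3\xi$,
\[
|\W(P_n,P)-M_n|\le \eta M_n+C\,\Omega_n(\xi),
\]
where $\Omega_n(\xi)$ is the Wasserstein radius of a suitably truncated Kullback--Leibler ball of radius $\log(1/\xi)/n$. Conversely, the error is at least $\Omega_n(\xi)/C$ with probability at least $\xi/2$. The constant $C$ depends only on $p$ and $\eta$, and $\xi$ may be exponentially small in $n$. Thus Sanov's large-deviation rate describes the error in finite samples, with no correction for dimension or metric entropy. We also show that training on the whole sample can be polynomially suboptimal at high confidence. Deleting $O(\log(1/\xi))$ training points replaces $\Omega_n$ by a smaller modulus, which matches a lower bound for all estimators at every distribution. A nearest-neighbor deletion rule achieves this up to a factor $\log\log(1/\xi)$. For Lipschitz images of a $d$-dimensional cube, the sharp exponent of $\log(1/\xi)/n$ is $\min\{1/2,\,1/p+1/d\}$.
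\end{abstract}

\section{Introduction}
A generative model is usually trained once, on one data set, so a useful guarantee should hold for all but a very small fraction of data sets. For flow matching \citep{lipman,albergo}, most statistical results bound the expected error; see, for example, \citet{fukumizu}. Recently, \citet{cbb} proved a high-probability bound for every $p\ge1$. If the target $P$ is supported on $[0,1]^D$ and $d$ exceeds its upper Wasserstein dimension $d_p^\ast(P)$ \citep{weed}, their estimator satisfies
\begin{equation}\label{source}
\W(\FM,P)\lesssim n^{-1/d}+\big(\log(1/\xi)/n\big)^{1/(2p)}
\end{equation}
with probability at least $1-\xi$. The first term adapts to the data, but the second sees only the diameter of the cube. This leaves two questions. What does confidence cost at a given distribution? And does flow matching pay more for it than it has to?

The estimator in \eqref{source} closely approximates the empirical measure $P_n$, so the first question asks for the tail of $\W(P_n,P)$. There are three main approaches to this tail. The first uses bounded differences or multiscale partitions, and gives upper bounds in terms of diameters, moments and covering numbers \citep{fournier,weed,lei,dedecker}. Such bounds must also hold for two separated clusters, and so cannot improve the exponent $1/(2p)$. The second assumes a transport inequality and tensorizes it \citep{gozlan}. This is effective for $p\le2$ and sufficiently regular targets. For $p>2$ the distance is only $n^{-1/p}$-Lipschitz in the sample, and $n^{-1/p}$ can be far larger than the distance itself. The third starts from Sanov's theorem, which gives the asymptotic tail when all exponential moments of the cost are finite \citep{wang}. Its finite-sample versions pay a metric-entropy correction \citep{bolley,boissard}; see \citet{junne} for recent bounds on manifolds. To our knowledge, none of these approaches gives matching upper and lower bounds at an arbitrary distribution.

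The second question is well understood for the estimation of a mean. The sample mean is suboptimal at high confidence, and better estimators add to the typical error only a term that does not depend on the dimension \citep{catoni,lugosi}. On the line, this term is known distribution by distribution \citep{dang}. For Wasserstein distances, distribution-specific results concern the expected or constant-probability error, mostly for $p=1$ \citep{feldman,boedihardjo}.

\paragraph{Summary of Contributions}
We answer both questions, assuming only that $P$ has a finite $p$-th moment.
\begin{itemize}
\item \textbf{The tail of the error at every distribution.} The error stays within a factor $1\pm\eta$ of its median, up to an additive deterministic modulus $\Omega_n(\xi)$, and a matching lower bound holds (Theorem~\ref{main}). The constants depend neither on the distribution nor on the space.
\item \textbf{Optimal confidence by pruning.} After $O(\log(1/\xi))$ training points are deleted, $\Omega_n$ is replaced by a smaller modulus $\omega$ (Theorem~\ref{prune}). No estimator avoids $\omega$, even if it is told that the target is one of two given distributions with comparable densities (Theorem~\ref{lower}).
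\item \textbf{Sharp exponents for low-dimensional data.} For data generated from $d$ latent variables, the exponent $1/(2p)$ in \eqref{source} improves to $\min\{1/2,1/p+1/d\}$. On the cube in dimension $d\ge3$, this gives the exact speed at which the transport cost concentrates, for every finite $p$ (Proposition~\ref{latent}).
\end{itemize}

\section{Background and Problem Setting}\label{background}
\subsection{Notations and Definitions}
Let $(\cS,\varrho)$ be a complete separable metric space and let $1\le p<\infty$. For finite measures $\alpha,\beta$ of equal mass, $\W^p(\alpha,\beta)$ is the least value of $\int\varrho^p\diff\pi$ over measures $\pi$ with marginals $\alpha$ and $\beta$. We do not normalize by the mass. We use freely the triangle inequality and the convexity bound
\begin{equation}\label{convex}
\W^p\Big(\sum_jc_j\alpha_j,\sum_jc_j\beta_j\Big)\le\sum_jc_j\W^p(\alpha_j,\beta_j),\qquad c_j\ge0,
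\end{equation}
which also holds for general mixtures. In particular, adding the same measure to both arguments cannot increase $\W$.

The measure with density $f$ with respect to $\alpha$ is written $f\alpha$. The total variation distance is $\TV(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|$, and $\chi^2(f\alpha\|\alpha)=\int(f-1)^2\diff\alpha$. For $x\in\cS^n$ and $J\subseteq[n]$, set $P_x=n^{-1}\sum_i\delta_{x_i}$ and $P_J=|J|^{-1}\sum_{i\in J}\delta_{x_i}$. When $x$ is the random training sample, we write
\[
P_n=P_x,\qquad W_n=\W(P_n,P),\qquad M_n=\text{a median of }W_n .
\]
Given a failure probability $\xi$, we always put $t=\log(1/\xi)/n$. The letter $C$ denotes constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $\xi$.

\subsection{Flow-matching}
Let $\cS=\Real^D$. Given training points $(x_i)_{i\in J}$, flow matching draws $X_1\sim P_J$ and an independent standard Gaussian $X_0$, joins them by an interpolating path, and regresses the velocity of this path on its position. New samples are generated by integrating the fitted dynamics from a Gaussian initial point. We denote their law by $\FM_J$, and omit $J$ when $J=[n]$. We say that the \emph{fitting error} is at most $\epsilon_n$ if
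\begin{equation}\label{fit}
\W(\FM_J,P_J)\le\epsilon_n\qquad\text{whenever }|J|\ge n/2 .
\end{equation}
This is the only property of the model that we use. For data in $[0,1]^D$ and any $a>0$, the ReLU estimator and stochastic sampler of \citet{cbb} satisfy \eqref{fit} with $\epsilon_n\lesssim n^{-a}$, when the hyperparameters of their main theorem are evaluated at $d=1/a$. This is what their Appendix~C.1 proves for each fixed training set. The condition $d>d_p^\ast(P)$ enters there only afterwards, to bound $W_n$.

\subsection{Intrinsic Moduli of the Data}
A data set of probability $\xi$ can look like a typical sample from a law at divergence $t$ from $P$. The next definition measures how far such a law can be from $P$. Moduli of this kind go back to \citet{donoho}.

\begin{defn}[Local and Sanov moduli]\normalfont
With suprema taken over probability measures $Q$, and for a Borel set $G\subseteq\cS$, let
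\begin{align*}
\omega(t)=\omega_P(t)&=\sup\{\W(Q,P):\ \chi^2(Q\|P)\le t,\ Q\le2P\},\\
\Omega(t;G)&=\sup\{\W(Q,P):\ \KL(Q\|P)\le t,\ Q\le2P\text{ on }G^c\},\\
\Omega_n(\xi)&=\inf\{\Omega(t;G):\ P(G^c)\le\xi/n\}.
\end{align*}
\end{defn}

Since $\KL\le\chi^2$, we have $\omega(t)\le\Omega_n(\xi)\le\Omega(t;\cS)$. The last quantity is the inverse of the rate function in Sanov's theorem, and it is infinite for heavy-tailed targets. The modulus $\Omega_n(\xi)$ forbids large tilts on a set that the sample misses with probability at least $1-\xi$. It is finite whenever $P$ has a finite $p$-th moment, because $G$ can be taken bounded.

\section{A Proof of Concept Example}\label{example}
The following example shows that the price of confidence depends on the target, and that the usual training procedure can overpay. Let $p>d\ge3$ and $\xi=n^{-p}$. In $[0,1]^{d+1}$, let $P^{(0)}$ be uniform on the face $[0,1]^d\times\{0\}$, let $v=(0,\dots,0,1)$, and let
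\[
P^{(1)}=(1-4\xi/n)P^{(0)}+(4\xi/n)\delta_v .
\]
For both targets the right side of \eqref{source} is at least $n^{-1/(2p)}$. Suppose that $\epsilon_n\lesssim1/n$.

At $P^{(0)}$, Theorem~\ref{main} and Proposition~\ref{latent} show that the error is $O(n^{-1/d})$ with probability $1-3\xi$. At $P^{(1)}$, the sample contains $v$ with probability at least $2\xi$ for large $n$. In that case mass $1/(2n)$ must travel a unit distance, so the error is at least of order $n^{-1/p}$, which is polynomially larger than $n^{-1/d}$.

This loss can be avoided. We have $\W(P^{(0)},P^{(1)})\lesssim1/n$, so the local moduli of the two targets differ by $O(1/n)$ by Lemma~\ref{calculus}(a). Most samples miss $v$, so $M_n\lesssim n^{-1/d}$ at $P^{(1)}$ too. Theorem~\ref{prune}(a) then shows that flow matching on a pruned sample has error $O(n^{-1/d})$ at $P^{(1)}$ with probability $1-\xi$.

\section{Theoretical Analyses}
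\subsection{Main Result and Inference}
All of our general results hold under the following condition.
\begin{assumption}\label{a1}
The points $x_1,\dots,x_n$ are independent draws from a law $P$ on $\cS$ with a finite $p$-th moment, and $0<\xi\le1/100$.
\end{assumption}

\begin{theorem}[Main Theorem]\label{main}
For every $p\ge1$ and $\eta\in(0,1]$ there is a constant $C$, depending only on $p$ and $\eta$, such that under Assumption~\ref{a1}:
\begin{itemize}
\item[(a)] if $\xi\ge e^{-n/C}$, then $\prob\big(|W_n-M_n|>\eta M_n+C\,\Omega_n(\xi)\big)\le3\xi$;
\item[(b)] $\prob\big(W_n\ge\Omega_n(\xi)/C\big)\ge\xi/2$.
\end{itemize}
\end{theorem}

Up to constants depending only on $p$, the quantity $M_n+\Omega_n(\xi)$ therefore lies between the $(1-3\xi)$-quantile and the $(1-\xi/3)$-quantile of $W_n$.

\paragraph{Design Choices} Let $\ell=\lceil800\log(1/\xi)\rceil$. We consider two rules for pruning the training set, with ties broken in a fixed order.
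\begin{itemize}
\item \emph{Stable pruning.} Among the sets $J\subseteq[n]$ with $|J|\ge n-\ell$, let $J_{\rm st}$ minimize
\[
\Delta(J)=\max\{\W(P_J,P_{J'}):\ J'\subseteq J,\ |J\setminus J'|\le\ell\}.
\]
\item \emph{Nearest-neighbor pruning.} Let $d_i$ be the $(2\ell)$-th smallest of the numbers $\varrho(x_i,x_j)$, $j\in[n]$. Delete the $2\ell$ indices with the largest $d_i$, and let $J_{\rm nn}$ be the rest.
\end{itemize}
The first rule is an instance of the resilience criterion of \citet{steinhardt}, which \citet{nietert} used for Wasserstein estimation under contamination. The second is a standard outlier score \citep{ramaswamy}. Neither requires any knowledge of $P$.

\begin{theorem}\label{prune}
Under Assumption~\ref{a1}, suppose that $n\ge10\ell$. There is a constant $C$, depending only on $p$, such that with probability at least $1-\xi$,
\begin{itemize}
\item[(a)] $\W(P_{J_{\rm st}},P)\le C\big(M_n+\omega(t)\big)$;
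\item[(b)] $\W(P_{J_{\rm nn}},P)\le C\log\log(1/\xi)\,\big(M_n+\omega(t)\big)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{lower}
Under Assumption~\ref{a1}, there is a law $Q$ with $\frac12P\le Q\le\frac32P$ and $\omega_Q(t)\le5p\,\omega_P(t)$ such that every estimator $\widehat P$ based on $n$ observations satisfies
\[
\max_{\mu\in\{P,Q\}}\ \prob_\mu\Big(\W(\widehat P,\mu)\ge\frac{\omega_P(t)}{5p}\Big)>\xi .
\]
\end{theorem}

The triangle inequality transfers these bounds to the generated law.

\begin{cor}\label{fm}
Suppose that \eqref{fit} and the hypotheses of Theorems~\ref{main}(a) and~\ref{prune} hold. Then
\begin{align*}
|\W(\FM,P)-M_n|&\le\eta M_n+C\,\Omega_n(\xi)+\epsilon_n&&\text{with probability at least }1-3\xi,\\
\W(\FM,P)&\ge\Omega_n(\xi)/C-\epsilon_n&&\text{with probability at least }\xi/2,\\
\W(\FM_{J_{\rm st}},P)&\le C\big(M_n+\omega(t)\big)+\epsilon_n&&\text{with probability at least }1-\xi .
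\end{align*}
The last bound holds for $J_{\rm nn}$ with $C\log\log(1/\xi)$ in place of $C$.
\end{cor}

\paragraph{Inference for Data with a Low-dimensional Latent Space}
The moduli can be computed when the data are produced by a generator with few latent variables.

\begin{propos}\label{latent}
Let $\kappa=\min\{1/2,\,1/p+1/d\}$ and $0<t\le1$.
\begin{itemize}
\item[(a)] If $P$ is a Lipschitz image of a law on $[0,1]^d$ whose density is bounded above and away from zero, then $\Omega(t;\cS)\lesssim t^\kappa$.
\item[(b)] If $P$ is uniform on $[0,1]^d$, then $\omega(t)\gtrsim t^\kappa$. If also $d\ge3$, then for every fixed $\eta\in(0,1]$, as $n\to\infty$,
\[
-\log\prob\big(|W_n/M_n-1|>\eta\big)\asymp n^{\min\{1-2/d,\ d/(d+p)\}}.
\]
\end{itemize}
\end{propos}

The two exponents correspond to two kinds of unlucky data sets: a slight global imbalance, and an empty region. For $d\ge3$, the price of confidence stays below $n^{-1/d}$ as long as $\log(1/\xi)\lesssim n^{\min\{1-2/d,\,d/(d+p)\}}$. The bound \eqref{source} guarantees this only for $\log(1/\xi)\lesssim n^{1-2p/d}$, which is an empty range when $p>d/2$. Concentration of Euclidean matching costs has been studied through Poincar\'e inequalities by \citet{goldman} and, for bipartite matching, by \citet{dachille}. As far as we know, those arguments cover a bounded range of $p$ in each dimension.

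\paragraph{Comparison with Existing Bounds}
On $[0,1]^D$, Pinsker's inequality gives $\Omega(t;\cS)\le\sqrt D\,t^{1/(2p)}$, and $M_n\lesssim n^{-1/d}$ for $d>d_p^\ast(P)$ \citep{weed}. Hence Corollary~\ref{fm} contains \eqref{source}. By Theorem~\ref{main}(b), no upper bound on the quantiles of $W_n$, for any target, can improve on Theorem~\ref{main}(a) by more than constant factors in the error and in $\xi$.

\paragraph{Heavy Tails}
For any $x_0\in\cS$, Fact (F1) of Appendix~\ref{literature} and the Cauchy--Schwarz inequality give
\[
\omega(t)\le2\,\|\varrho(\cdot,x_0)\|_{L^{2p}(P)}\,t^{1/(2p)} .
\]
After pruning, the deviation term of \eqref{source} therefore needs only $2p$ moments in place of bounded support. Without pruning, one extreme observation from a Pareto law makes the error polynomial in $1/\xi$. Dimension-adaptive bounds on $\E W_n$, and hence on $M_n$, are given under moment conditions by \citet{cbb2}.

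\paragraph{Computation}
Stable pruning solves $n^{O(\ell)}$ finite transport problems. Nearest-neighbor pruning needs only the pairwise distances, and the set it returns does not depend on $p$. We have not optimized the constant in $\ell$.

\subsection{Proof Sketch}\label{sketch}
The lemmas in this section are proved in Appendix~\ref{omitted}.

\paragraph{Background Mass}
For $p>1$, the distance $\W(\alpha,P)$ is not a norm of $\alpha-P$, so perturbations cannot simply be added. We get around this by adding a small multiple of $P$ to both measures. Perturbations can be carried by this background, and removing it at the end costs a factor close to one. Parts (c) and (d) below are in the spirit of \citet{peyre}.

\begin{lemma}\label{calculus}
Let $\alpha,\alpha',\beta,P,Q$ be probability measures. All measures below have finite $p$-th moments.
\begin{itemize}
\item[(a)] If $0\le g\le K$, there is $0\le\tilde g\le K$ with $\int(\tilde g-1)^2\diff\beta\le\int(g-1)^2\diff\alpha$ and $\W(g\alpha,\tilde g\beta)\le K^{1/p}\,\W(\alpha,\beta)$.
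\item[(b)] If $0<\theta\le1$, $\Lambda>0$, and finite measures $\gamma,\gamma'\ge\theta P$ satisfy $\gamma'-\gamma=\Lambda(Q-P)$, then $\W(\gamma,\gamma')\le\lceil\Lambda/\theta\rceil\,\W(Q,P)$.
\item[(c)] For $\theta\ge0$, $\big((1+\theta)^{1/p}-\theta^{1/p}\big)\W(\alpha,P)\le\W\big(\alpha+\theta P,(1+\theta)P\big)$.
\item[(d)] If $\alpha-P=\Lambda(Q-P)$ with $\Lambda\ge1$, then $\W(\alpha,P)\le p\Lambda\,\W(Q,P)$.
\item[(e)] If $K\ge1$, $\alpha'\le K\alpha$ and $\chi^2(\alpha'\|\alpha)\le Kt$, then $\W(\alpha',P)\le K\,\W(\alpha,P)+pK\omega(t)$.
\end{itemize}
\end{lemma}

\paragraph{Error Decomposition}
We compare the samples in two arbitrary events of probability at least $\xi$, using the sequential coupling of \citet{marton} with two-sided estimates similar to those of \citet{samson}. Apart from an exceptional mass of $O(\log(1/\xi))$ points, a sample from the first event is nearly as good as the samples in the second. Part (c) says that the exceptional points cannot pile up without spending entropy. This is why no covering number appears in Theorem~\ref{main}. Let $\Phi(u)=(1+u)\log(1+u)-u$.

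\begin{lemma}\label{decomp}
Let $\eta,\theta\in(0,1/2]$. Let $\cA,\cB\subseteq\cS^n$ be Borel sets of $P^n$-probability at least $\xi$, with $\W(P_y,P)\le s$ for all $y\in\cB$. Let $(V_j)$ be a finite, possibly empty, family of disjoint Borel sets with $P(V_j)\ge1/(4n)$. If $x\sim P^n(\cdot\mid\cA)$, then with probability at least $1/3$ there are $e_1,\dots,e_n\in[0,1]$ such that
\[
\nu=\frac1n\sum_ie_i\delta_{x_i},\qquad\tau=\nu(\cS),\qquad\alpha=P_x-\nu+\tau P,\qquad u=\sum_j\frac{\nu(V_j)}{P(V_j)}\one_{V_j}
\]
satisfy the following, where $C$ depends only on $\eta$ and $\theta$:
\begin{itemize}
\item[(a)] $\tau\le96t/\eta^2$;
\item[(b)] $\W\big(\alpha+2\theta P,(1+2\theta)P\big)\le s/(1-\eta)+C\omega(t)$;
\item[(c)] $\int\Phi(u)\diff P\le300t/\eta^2$.
\end{itemize}
\end{lemma}

\paragraph{Exceptional Points}
To use part (c), we need cells that are small in diameter but not in mass. Let
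\[
r(z)=\inf\big\{a\ge0:\ P\{\varrho(\cdot,z)\le a\}\ge1/(2n)\big\}.
\]
This function is $1$-Lipschitz. The cells come from a greedy selection that is familiar in facility location \citep{mettu}.

\begin{lemma}\label{cells}
There is a Borel map $T:\cS\to\cS$ with finite range $Z$ such that $\varrho(z,Tz)\le4r(z)$ for all $z\in\cS$, and $P(T^{-1}z)\ge1/(2n)$ for all $z\in Z$. Moreover, for every $y\in\cS^n$,
\begin{equation}\label{rbound}
\sum_ir(y_i)^p\le2n\,\W^p(P_y,P),\qquad\|r\|_{L^p(P)}\le3\,\W(P_y,P).
\end{equation}
\end{lemma}

Spreading the exceptional points over their cells gives the next lemma, from which Theorem~\ref{main}(a) follows.

\begin{lemma}\label{compare}
For $\eta\in(0,1]$ there is $C=C(p,\eta)$ with the following property. Let $t\le1/C$ and $P(G^c)\le1/(4n)$. Let $\cA\subseteq G^n$ and $\cB\subseteq\cS^n$ be Borel sets of probability at least $\xi$, with $\W(P_y,P)\le s$ on $\cB$. Then some $x\in\cA$ satisfies $\W(P_x,P)\le(1+\eta)s+C\,\Omega(t;G)$.
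\end{lemma}

\paragraph{Pruning}
If we delete the exceptional points instead, only the local modulus remains. A statement of the same type underlies the mean estimators of \citet{diakonikolas}.

\begin{lemma}\label{subset}
Let $n\ge10\ell$ and $R=C(M_n+\omega(t))$, for a large enough $C=C(p)$. With probability at least $1-\xi$, there is a set $I\subseteq[n]$ with $|I|\ge n-\ell$ such that $\W(\alpha',P)\le R$ for every probability measure $\alpha'\le4P_I$ with $\TV(\alpha',P_I)\le4\ell/n$.
\end{lemma}

The set $I$ depends on the unknown law. Appendix~\ref{mainproof} shows that both pruning rules return a measure close to $P_I$. It also proves the two lower bounds, by changes of measure.

\section{Conclusion and Discussions}
We have identified the price of confidence in Wasserstein distance at every distribution. A generative model that fits its whole training set pays the Sanov modulus $\Omega_n$. The least possible price is the local modulus $\omega$, and a model attains it by fitting a slightly pruned training set. Intrinsic dimension alone determines neither quantity.

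The results have some limits. They take the typical error $M_n$ of the empirical measure as given, and Theorem~\ref{lower} concerns only the deviation term; for smooth densities, other estimators can have a smaller typical error. Flow matching enters only through \eqref{fit}, so we say nothing about optimization, or about models that stay far from their training measure. We do not know whether the term $\eta M_n$ can be removed from Theorem~\ref{main}(a), or whether a polynomial-time rule can avoid the factor $\log\log(1/\xi)$ in Theorem~\ref{prune}(b).

\appendix
\section*{Appendices}
\section{Omitted Proofs from Section~\ref{sketch}}\label{omitted}

\subsection{Background Mass (Proof of Lemma~\ref{calculus})}
(a) Let $(X,Y)$ be an optimal coupling of $\alpha$ and $\beta$, and set $\tilde g(Y)=\E[g(X)\mid Y]$. Weighting the coupling by $g(X)$ gives a coupling of $g\alpha$ and $\tilde g\beta$ whose cost is at most $K$ times as large. The quadratic bound is Jensen's inequality.

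(b) Let $m=\lceil\Lambda/\theta\rceil$, $c=\Lambda/m\le\theta$ and $\gamma_j=\gamma+(j/m)(\gamma'-\gamma)$. Then $\gamma_j\ge cP$ and $\gamma_{j+1}=(\gamma_j-cP)+cQ$. Hence $\W(\gamma_j,\gamma_{j+1})\le c^{1/p}\W(P,Q)$, and we sum over $0\le j<m$.

(c) By the triangle inequality and \eqref{convex},
\begin{align*}
(1+\theta)^{1/p}\W(\alpha,P)&\le\W(\alpha+\theta\alpha,\alpha+\theta P)+\W\big(\alpha+\theta P,(1+\theta)P\big)\\
&\le\theta^{1/p}\W(\alpha,P)+\W\big(\alpha+\theta P,(1+\theta)P\big).
\end{align*}

(d) Apply (c) with $\theta=\Lambda-1$. Its right side equals $\Lambda^{1/p}\W(Q,P)$, and $\Lambda^{1/p}-(\Lambda-1)^{1/p}\ge\Lambda^{1/p-1}/p$ by concavity.

(e) Part (a) gives a probability measure $\tilde gP\le KP$ with $\chi^2(\tilde gP\|P)\le Kt$ and $\W(\alpha',\tilde gP)\le K\W(\alpha,P)$. The law $Q=P+(\tilde gP-P)/K$ is admissible in the definition of $\omega(t)$. By (d), $\W(\tilde gP,P)\le pK\omega(t)$. \qed

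\subsection{Error Decomposition (Proof of Lemma~\ref{decomp})}
Write $k=\log(1/\xi)=nt$. Norms of functions on $\cS$ are taken with respect to $P$.

\emph{Step 1: the coupling.} Draw $x\sim P^n(\cdot\mid\cA)$, and let $h_i$ be the $P$-density of $x_i$ given $x_{<i}$. We construct $y$ one coordinate at a time. Given $y_{<i}$, let $h_i'$ be the $P$-density of the $i$-th coordinate under $P^n(\cdot\mid\cB)$, given that the earlier coordinates equal $y_{<i}$. Put
\[
A_i=\Big(1-\frac{h_i'(x_i)}{h_i(x_i)}\Big)_+,\qquad b_i=(h_i'-h_i)_+,\qquad v_i=\int b_i\diff P .
\]
Using fresh randomness, set $y_i=x_i$ with probability $1-A_i$, and otherwise draw $y_i$ from $(b_i/v_i)P$.

Let $\cF_i=\sigma(x_{\le i},y_{\le i})$. Since $y_{<i}$ is a function of $x_{<i}$ and independent randomness, $x_i$ has density $h_i$ given $\cF_{i-1}$. Hence $\E[A_i\mid\cF_{i-1}]=v_i$. In particular $A_i=0$ almost surely when $v_i=0$, and we then read $A_i/v_i$ as $0$. Given $\cF_{i-1}$, the density of $y_i$ is $\min(h_i,h_i')+b_i=h_i'$. Therefore $y\sim P^n(\cdot\mid\cB)$. The law $\bar P=\E[P_y\mid x]$ satisfies $\W(\bar P,P)\le s$ by convexity, and
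\begin{equation}\label{pbar}
\bar P=\frac1n\sum_i\E[1-A_i\mid x]\,\delta_{x_i}+\phi P,\qquad\phi=\frac1n\sum_i\E\Big[\frac{A_i}{v_i}\,b_i\Bigm|x\Big].
\end{equation}

\emph{Step 2: the size of the mismatch.} Let $q_i=\sqrt{h_i}-1$, $q_i'=\sqrt{h_i'}-1$ and $H_i=\|q_i\|_2^2+\|q_i'\|_2^2$. The chain rule gives
\begin{equation}\label{chain}
\sum_i\E\int h_i\log h_i\diff P=\log\frac1{P^n(\cA)}\le k,
\end{equation}
and the same bound holds for the $h_i'$. By (F2), $\sum_i\E H_i\le2k$. Next,
\[
\E[A_i^2\mid\cF_{i-1}]=\int\frac{(h_i-h_i')_+^2}{h_i}\diff P\le4\|q_i-q_i'\|_2^2\le8H_i .
\]
Also $b_i\le|h_i-1|+|h_i'-1|\le b_i^{(1)}+b_i^{(2)}$, where $b_i^{(1)}=2|q_i|+2|q_i'|$ and $b_i^{(2)}=q_i^2+q_i'^2$. These two functions are $\cF_{i-1}$-measurable, with $\|b_i^{(1)}\|_2^2\le8H_i$ and $\|b_i^{(2)}\|_1=H_i$. Define $\phi^{(1)}$ and $\phi^{(2)}$ as in \eqref{pbar}, with $b_i^{(1)}$ and $b_i^{(2)}$ in place of $b_i$, so that $\phi\le\phi^{(1)}+\phi^{(2)}$. By Minkowski's inequality, the bound $\E[A_i/v_i\mid\cF_{i-1}]\le1$, and the Cauchy--Schwarz inequality,
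\begin{equation}\label{three}
\frac1n\sum_i\E A_i^2\le16t,\qquad\E\|\phi^{(1)}\|_2\le4\sqrt t,\qquad\E\|\phi^{(2)}\|_1\le2t .
\end{equation}

\emph{Step 3: the exceptional points.} Let $O_i=\one\{A_i>\eta\}$ and $e_i=\E[O_i\mid x]$. Note that $O_i\le A_i^2/\eta^2$ and that $O_i$ is $\cF_i$-measurable. Put $m_j=nP(V_j)\ge1/4$ and $N_{ij}=\sum_{l\le i}O_l\one\{x_l\in V_j\}$. The function
\[
F_i=\sum_j\log(1+N_{i-1,j}/m_j)\,\one_{V_j}
\]
is nonnegative and $\cF_{i-1}$-measurable, and $\int e^{F_i}\diff P=1+n^{-1}\sum_jN_{i-1,j}\le1+n^{-1}\sum_lO_l$. The Donsker--Varadhan inequality gives
\[
\E[F_i(x_i)\mid\cF_{i-1}]\le\int h_i\log h_i\diff P+\log\int e^{F_i}\diff P .
\]
Summing over $i$ and using \eqref{chain}, we obtain
\[
\E\sum_j\sum_{l=0}^{N_{nj}-1}\log(1+l/m_j)=\E\sum_iO_iF_i(x_i)\le k+\E\sum_iO_i .
\]
For an integer $N\ge0$ and $m\ge1/4$, we have
\[
m\Phi(N/m)=\int_0^N\log(1+a/m)\diff a\le\sum_{l=0}^{N-1}\log(1+l/m)+N\log5 .
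\]
The value of $u$ on $V_j$ is $\E[N_{nj}\mid x]/m_j$, and $\Phi$ is convex. Therefore
\begin{equation}\label{four}
\E\int\Phi(u)\diff P\le\frac1n\,\E\sum_jm_j\Phi(N_{nj}/m_j)\le\frac1n\Big(k+3\,\E\sum_iO_i\Big)\le\frac{49t}{\eta^2}.
\end{equation}

Apply Markov's inequality to the four functions $n^{-1}\sum_i\E[A_i^2\mid x]$, $\|\phi^{(1)}\|_2$, $\|\phi^{(2)}\|_1$ and $\int\Phi(u)\diff P$ of $x$. With probability at least $1/3$, each is at most six times its bound in \eqref{three} or \eqref{four}. Fix such an $x$. Then (a) and (c) hold. Moreover,
\begin{equation}\label{split}
\|\phi\wedge\theta\|_2^2\le2\|\phi^{(1)}\|_2^2+2\theta\|\phi^{(2)}\|_1\le Ct,\qquad
\|(\phi-\theta)_+\|_1\le\theta^{-1}\|\phi^{(1)}\|_2^2+\|\phi^{(2)}\|_1\le Ct .
\end{equation}

\emph{Step 4: transport.} By \eqref{pbar}, $\bar P$ is the conditional average, given $x$, of a sum of three kinds of pieces:
\[
n^{-1}(1-A_i)\delta_{x_i},\qquad(\phi\wedge\theta)P,\qquad(\phi-\theta)_+P .
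\]
Multiply a piece of the first kind by $1/(1-A_i)$ if $O_i=0$, and by $0$ if $O_i=1$. Multiply the second piece by $1$ and the third by $0$. The result is
\[
P_x-\nu+(\phi\wedge\theta)P=g\bar P,
\]
where $g(z)$ is the average multiplier of the mass at $z$. Thus $0\le g\le1/(1-\eta)\le2$. For a piece of the first kind, the mass times the squared distance of the multiplier from $1$ is at most $2A_i^2/n$ if $O_i=0$, and at most $1/n$ if $O_i=1$. In both cases it is at most $A_i^2/(n\eta^2)$. By Jensen's inequality and \eqref{split},
\[
\int(g-1)^2\diff\bar P\le\frac1{n\eta^2}\sum_i\E[A_i^2\mid x]+\|(\phi-\theta)_+\|_1\le Ct .
\]
Lemma~\ref{calculus}(a) gives $0\le\tilde g\le2$ with $\|\tilde g-1\|_2^2\le Ct$ and $\W(g\bar P,\tilde gP)\le s/(1-\eta)$. Adding the measure $(\tau+2\theta-\phi\wedge\theta)P\ge\theta P$ to both arguments yields
\[
\W\big(\alpha+2\theta P,\,(1+2\theta+f)P\big)\le\frac s{1-\eta},\qquad f=\tilde g-1+\tau-\phi\wedge\theta .
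\]
The two masses agree, so $\int f\diff P=0$. Also $|f|\le2$, and $\|f\|_2^2\le Ct$ by \eqref{split} and $\tau^2\le\tau$. Hence $Q=(1+f/\Lambda)P$ is admissible for $\omega(t)$, for a constant $\Lambda$ depending on $\eta$ and $\theta$. Both $(1+2\theta+f)P$ and $(1+2\theta)P$ dominate $\theta P$, so Lemma~\ref{calculus}(b) bounds their distance by $\lceil\Lambda/\theta\rceil\omega(t)$. This proves (b). \qed

\subsection{Cells (Proof of Lemma~\ref{cells})}
Let $B_z$ be the closed ball with center $z$ and radius $r(z)$. It has mass at least $1/(2n)$, while the open ball of the same radius has mass at most $1/(2n)$.

We choose centers $z_1,z_2,\dots$ in turn. Let $U$ be the set of points $z$ with $\varrho(z,z_j)>4r(z)$ for every center chosen so far. If $U$ is empty, stop. Otherwise choose the next center in $U$, with $r$-value at most $2\inf_Ur$.

This choice is possible even when the infimum is $0$. Indeed, take $w_l\in U$ with $r(w_l)\to0$. The balls $B_{w_l}$ have mass at least $1/(2n)$, so some point $z$ lies in infinitely many of them. Then $r(z)=0$ by continuity. The point $z$ is not an earlier center, since $\varrho(w_l,z)\le r(w_l)$ for some $l$. Hence $z\in U$.

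For $j<l$ we have $\varrho(z_j,z_l)>4r(z_l)\ge2\max\{r(z_j),r(z_l)\}$. So the balls $B_{z_j}$ are disjoint, and the process stops after at most $2n$ steps. Let $Tz$ be the center nearest to $z$, with ties broken by index. Then $\varrho(z,Tz)\le4r(z)$ because $U$ is empty at the end, and $B_{z_j}\subseteq T^{-1}z_j$ by the separation of the centers.

In any coupling of $P_y$ and $P$, at least half of the mass $1/n$ of each $y_i$ travels a distance of at least $r(y_i)$. This is the first bound in \eqref{rbound}. Since $r$ is $1$-Lipschitz, $\|r\|_{L^p(P)}\le\|r\|_{L^p(P_y)}+\W(P_y,P)$, which gives the second. \qed

\subsection{Comparison of Two Events (Proof of Lemma~\ref{compare})}
After rescaling $\eta$, it suffices to prove the claim for $\eta\le1/2$ with $1+54\eta$ in place of $1+\eta$. Write $\Omega=\Omega(t;G)$. We may assume that $\Omega<\infty$, and we recall that $\omega(t)\le\Omega$.

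\emph{Step 1: truncating the radius.} Let $\lambda=96t/\eta^{p+2}$, which is at most $1/2$ when $C$ is large. Choose $r_0\ge0$ with $P(r>r_0)\le\lambda\le P(r\ge r_0)$, and let $\psi=(r-r_0)_+$. By \eqref{rbound}, applied to any $y\in\cB$,
\begin{equation}\label{r0}
\lambda^{1/p}r_0\le\|r\|_{L^p(P)}\le3s .
\end{equation}
The law $P_0=P(\cdot\mid r\le r_0)$ satisfies $P_0\le2P$ and $\chi^2(P_0\|P)\le2\lambda$. So $\W(P_0,P)\le C\omega(t)$ by Lemma~\ref{calculus}(e). The function $\psi$ is $1$-Lipschitz and vanishes $P_0$-almost surely. Hence every law $Q$ satisfies
\begin{equation}\label{psi}
\|\psi\|_{L^p(Q)}\le\W(Q,P_0)\le\W(Q,P)+C\Omega .
\end{equation}
Let $x\sim P^n(\cdot\mid\cA)$. The law $\E P_x$ is concentrated on $G$, and $\KL(\E P_x\|P)\le t$ by \eqref{chain} and convexity. It is therefore admissible for $\Omega$, and \eqref{psi} gives $\E\int\psi^p\diff P_x\le(C\Omega)^p$. By Markov's inequality, $\|\psi\|_{L^p(P_x)}\le C\Omega$ with probability at least $3/4$.

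Apply Lemma~\ref{decomp} with $\theta=\eta^p/2$ and $V_j=G\cap T^{-1}z_j$, where $Z=\{z_j\}$. These sets have mass at least $1/(4n)$. Since $1/3+3/4>1$, we can fix an $x\in\cA$ that satisfies the conclusions of that lemma and also $\|\psi\|_{L^p(P_x)}\le C\Omega$.

\emph{Step 2: spreading the exceptional points.} The measure $Q_u=(1-\tau+u)P$ is a probability measure with density at most $1$ on $G^c$. The function $\Phi$ is increasing on $[0,\infty)$ and satisfies $\Phi(a)\le a^2$ on $[-1,0]$. Hence
\[
\KL(Q_u\|P)=\int\Phi(u-\tau)\diff P\le\int\Phi(u)\diff P+\tau^2\le\Lambda t,\qquad\Lambda=400/\eta^2 .
\]
By convexity, $Q=P+(Q_u-P)/\Lambda$ is admissible for $\Omega$. Lemma~\ref{calculus}(d) gives $\W(Q_u,P)\le C\Omega$. Since $uP\le Q_u$, \eqref{psi} then gives $\|\psi\|_{L^p(uP)}\le C\Omega$.

The measures $\nu\le P_x$ and $uP$ have mass $\tau\le\eta^p\lambda$, and they have the same image under $T$. Using $r\le r_0+\psi$ and \eqref{r0}, we get
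\begin{equation}\label{move}
\W(\nu,uP)\le4\|r\|_{L^p(\nu)}+4\|r\|_{L^p(uP)}\le8\tau^{1/p}r_0+C\Omega\le24\eta s+C\Omega .
\end{equation}

\emph{Step 3: conclusion.} Consider the chain of measures
\[
P_x+2\theta P,\qquad P_x-\nu+uP+2\theta P,\qquad\alpha+2\theta P,\qquad(1+2\theta)P .
\]
The distance between the first two is bounded by \eqref{move}. The second and third differ by $Q_u-P=\Lambda(Q-P)$, so their distance is at most $C\Omega$ by Lemma~\ref{calculus}(b). The distance between the last two is bounded by Lemma~\ref{decomp}(b). Since $(2\theta)^{1/p}=\eta$, Lemma~\ref{calculus}(c) yields
\[
(1-\eta)\,\W(P_x,P)\le24\eta s+\frac s{1-\eta}+C\Omega .
\]
For $\eta\le1/2$ we have $24\eta/(1-\eta)+(1-\eta)^{-2}\le1+54\eta$. \qed

\subsection{A Good Subset (Proof of Lemma~\ref{subset})}
Suppose that probability measures $\alpha'\le4\alpha$ satisfy $\TV(\alpha',\alpha)\le4\ell/n$. Then $\chi^2(\alpha'\|\alpha)\le6\TV(\alpha',\alpha)\le24\ell/n$, and $\ell/n\le801t$. By Lemma~\ref{calculus}(e),
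\begin{equation}\label{stable}
\W(\alpha',P)\le C\big(\W(\alpha,P)+\omega(t)\big).
\end{equation}
It therefore suffices to find $I$ with $|I|\ge n-\ell$ and $\W(P_I,P)\le C_1(M_n+\omega(t))$, for some $C_1=C_1(p)$.

Let $\cA$ be the set of samples with no such $I$, and suppose that $P^n(\cA)\ge\xi$. Apply Lemma~\ref{decomp} with $\cB=\{W_n\le M_n\}$, $\eta=\theta=1/2$ and no cells. Together with Lemma~\ref{calculus}(c), it gives an $x\in\cA$ with $\tau\le384t$ and $\W(\alpha,P)\le C(M_n+\omega(t))$.

Let $I=\{i:e_i\le1/2\}$. Then $n-|I|\le2n\tau\le\ell$ and $P_I\le4\alpha$. Both $P_I$ and $\alpha$ dominate $n^{-1}\sum_{i\in I}(1-e_i)\delta_{x_i}$, which has mass at least $1-\ell/n-\tau$. So $\TV(P_I,\alpha)\le2\ell/n$. By \eqref{stable}, $\W(P_I,P)\le C(M_n+\omega(t))$, where $C$ does not depend on $C_1$. For $C_1\ge C$ this contradicts $x\in\cA$. \qed

\section{Proofs of the Main Results}\label{mainproof}
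\subsection{Proof of Theorem~\ref{main}(a)}
Fix $G$ with $P(G^c)\le\xi/n$, so that $P^n(G^n)\ge1-\xi$. Let $\delta=C\,\Omega(t;G)$, with $C$ from Lemma~\ref{compare}.

For the upper tail, take $\cB=\{W_n\le M_n\}$ and $\cA=G^n\cap\{W_n>(1+\eta)M_n+\delta\}$. Lemma~\ref{compare} forces $P^n(\cA)<\xi$. Hence $\prob(W_n>(1+\eta)M_n+\delta)\le2\xi$.

For the lower tail, let $0\le s<(1-\eta)M_n-\delta$. Take $\cB=\{W_n\le s\}$ and $\cA=G^n\cap\{W_n\ge M_n\}$, so that $P^n(\cA)\ge1/2-\xi\ge\xi$. If $P^n(\cB)\ge\xi$, Lemma~\ref{compare} would give $M_n\le(1+\eta)s+\delta<M_n$. Hence $\prob(W_n<(1-\eta)M_n-\delta)\le\xi$.

Adding the two bounds and letting $\Omega(t;G)$ decrease to $\Omega_n(\xi)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{main}(b)}
It suffices to show that $\prob(W_n>s)<\xi/2$ implies $\Omega_n(\xi)\le Cs$. Fix such an $s$, and let
\[
G=\{z:\ r(z)^p\le2ns^p\}.
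\]
By \eqref{rbound}, $\|r\|_{L^p(P)}\le3s$, and every sample that meets $G^c$ has $W_n>s$. Thus $P(G)^n>1-\xi/2$, which gives $P(G^c)\le\xi/n$.

Let $Q_0$ be admissible for $\Omega(t;G)$, and put $Q=(3P+Q_0)/4$. By Lemma~\ref{calculus}(d), it is enough to prove $\W(Q,P)\le Cs$. We have $Q\le2P$ on $G^c$ and $\KL(Q^n\|P^n)\le\frac14\log(1/\xi)$. By (F2),
\begin{equation}\label{tilt}
Q^n\{x:\W(P_x,P)>s\}\le\frac{\frac14\log(1/\xi)+\log2}{\log(2/\xi)}\le\frac12 .
\end{equation}

\emph{Step 1: reduction to cells.} By \eqref{rbound} and \eqref{tilt}, Lemma~\ref{scalar} applies under $Q^n$ to the variables $(r^p\one_G)(x_i)$, with $b=2ns^p$. It gives $\int_Gr^p\diff Q\le42s^p$. Since $\int_{G^c}r^p\diff Q\le2(3s)^p$, we get $\|r\|_{L^p(Q)}\le48s$. Let $P'$ and $Q'$ be the images of $P$ and $Q$ under $T$. Then $\W(P,P')\le12s$ and $\W(Q,Q')\le192s$. It remains to bound $\W(Q',P')$.

Let $B$ be the compact convex set of laws on $Z$ within distance $21s$ of $P'$. If $\W(P_x,P)\le s$, then $\|r\|_{L^p(P_x)}\le2s$. The image of $P_x$ under $T$ is then within $8s+s+12s$ of $P'$, so it lies in $B$.

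\emph{Step 2: one test function.} Let $f:Z\to\Real$ satisfy $\int f\diff P'=0$, and put $a=\max_{\alpha\in B}|\int f\diff\alpha|$. We claim that
\begin{equation}\label{dual}
\Big|\int f\diff Q'\Big|\le84a .
\end{equation}
Let $Y_1,\dots,Y_n,Y_1',\dots,Y_n'$ be independent, each with the law of $f$ under $P'$. By Step 1, $\prob(|\sum_iY_i|>na)<\xi/2$. L\'evy's inequality (F3) gives $\prob(\max_i|Y_i-Y_i'|>2na)\le2\xi\le1/50$. Hence $\prob(|Y_1-Y_1'|>2na)<1/(4n)$.

Each $z\in Z$ has $P'$-mass at least $1/(2n)$, so $P'\{|f-f(z)|\le2na\}>1/2$. Any two of these sets intersect, so $f$ oscillates by at most $4na$. As $f$ has mean zero, $|f|\le4na$. By \eqref{tilt}, $|\sum_if(Tx_i)|\le na$ with $Q^n$-probability at least $1/2$. Lemma~\ref{scalar} with $b=4na$ now gives \eqref{dual}.

\emph{Step 3: duality.} Since $P'\in B$, the number $a$ is at most the support function of the compact convex set $B-B$ at $f$. Adding a constant to $f$ does not change its integral against a signed measure of total mass zero. So \eqref{dual} and the separation theorem give $Q'-P'=84(\alpha-\beta)$ for some $\alpha,\beta\in B$. Passing through the measure $Q'+84\beta=P'+84\alpha$, we find
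\[
\W(Q'+84P',\,85P')\le2\cdot84^{1/p}\cdot21s .
\]
Lemma~\ref{calculus}(c), applied with $P'$ in place of $P$, gives $\W(Q',P')\le Cs$. \qed

\subsection{Proof of Theorem~\ref{prune}}
We work on the event of Lemma~\ref{subset}. Since $n\ge10\ell$, that lemma gives
\begin{equation}\label{sub}
\W(P_{I'},P)\le R\qquad\text{for all }I'\subseteq I\text{ with }|I\setminus I'|\le3\ell .
\end{equation}

(a) By \eqref{sub}, $\Delta(J_{\rm st})\le\Delta(I)\le2R$. The set $I\cap J_{\rm st}$ omits at most $\ell$ indices from each of $I$ and $J_{\rm st}$. Hence
\[
\W(P_{J_{\rm st}},P)\le\Delta(J_{\rm st})+\W(P_{I\cap J_{\rm st}},P)\le3R .
\]

(b) Write $J=J_{\rm nn}$ and $d_\ast=\max_{i\in J}d_i$. There are at most $\ell$ indices $i\in J\setminus I$. Each has at least $\ell$ indices of $I$ within distance $d_\ast$, and we spread its mass $1/|J|$ evenly over them. This turns $P_J$ into a law $\alpha'$ carried by $I$. It gives mass at most $2/|J|$ to each index of $I$, and mass at least $1/|J|\ge1/|I|$ to each index of $I\cap J$. So $\alpha'\le4P_I$ and $\TV(\alpha',P_I)\le2\ell/|I|\le4\ell/n$. Lemma~\ref{subset} gives
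\begin{equation}\label{nn}
\W(P_J,P)\le R+(\ell/|J|)^{1/p}d_\ast .
\end{equation}

We bound $d_\ast$ by region growing \citep{leighton}, and may assume that $d_\ast>0$. The set $I\setminus J$ has at least $\ell$ elements. For each of them, the open ball of radius $d_\ast$ contains fewer than $2\ell$ sample indices. Let $L=\lceil\log_2(2\ell)\rceil$ and $h=d_\ast/(L+1)$.

Start with $U=\emptyset$, and repeat the following while $|U|<\ell$. Pick $i\in(I\setminus J)\setminus U$, and let $n_j$ be the number of indices of $I\setminus U$ within distance $jh$ of $x_i$. Since $1\le n_0\le n_L<2^L$, there is a $j<L$ with $n_{j+1}\le2n_j$. Add these $n_{j+1}$ indices to $U$, and mark the $n_j$ inner ones.

At the end, $\ell\le|U|<3\ell$ and at least $\ell/2$ indices are marked. Each marked point is at distance more than $h$ from every point indexed by $I\setminus U$. By \eqref{sub},
\[
\big(\ell/(2n)\big)^{1/p}h\le\W(P_I,P_{I\setminus U})\le2R .
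\]
Since $|J|\ge4n/5$, \eqref{nn} gives $\W(P_J,P)\le(5L+6)R$. Finally, $5L+6\le C\log\log(1/\xi)$. \qed

\subsection{Proof of Theorem~\ref{lower}}
If $\omega_P(t)=0$, take $Q=P$. Otherwise choose an admissible $Q_0$ with $\W(Q_0,P)>\frac45\omega_P(t)$, and let $Q=(P+Q_0)/2$. Then $\frac12P\le Q\le\frac32P$ and $\KL(Q\|P)\le\chi^2(Q\|P)\le t/4$. Lemma~\ref{calculus}(d) gives $\W(Q,P)>2\omega_P(t)/(5p)$. So no estimate is within $\omega_P(t)/(5p)$ of both laws. By the Bretagnolle--Huber inequality (F2), the two error probabilities sum to at least $\frac12e^{-nt/4}=\frac12\xi^{1/4}>2\xi$.

If $Q_1$ is admissible for $\omega_Q(t)$, then $Q_1\le3P$ and $\chi^2(Q_1\|P)\le3\chi^2(Q_1\|Q)+2\chi^2(Q\|P)\le4t$. Lemma~\ref{calculus}(e) gives $\W(Q_1,P)\le4p\,\omega_P(t)$. Since $\W(Q,P)\le\omega_P(t)$, we conclude that $\omega_Q(t)\le5p\,\omega_P(t)$. \qed

\section{Supporting Results}
\subsection{Sums of Bounded Variables}
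\begin{lemma}\label{scalar}
If $Y_1,\dots,Y_n$ are i.i.d., $|Y_i|\le b$ and $\prob(|\sum_iY_i|\le b)\ge1/2$, then $n|\E Y_1|\le21b$.
\end{lemma}
\begin{proof}
Let $\sigma^2$ be the variance of the sum. The claim is clear if $\sigma=0$. Otherwise the Berry--Esseen inequality (F3) gives $1/2\le2b/(\sigma\sqrt{2\pi})+4b/\sigma$, so $\sigma\le10b$. By Chebyshev's inequality, the sum is within $2\sigma$ of its mean with probability at least $3/4$. This event meets $\{|\sum_iY_i|\le b\}$, so $n|\E Y_1|\le b+2\sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{latent}}
(a) A density with respect to $P$ lifts to the cube, by composition with the Lipschitz map, without changing the divergence. So we may assume that $P$ is the law on the cube. We may also assume that $p\ge2$, since $\W$ increases with $p$ and $\kappa=1/2$ for $p\le2$.

Let $\KL(fP\|P)\le t$. Then $\int(\sqrt f-1)^2\diff P\le t$, and hence $\|f\wedge2-1\|_2^2+\|(f-2)_+\|_1\lesssim t$. Partition the cube into subcubes with side of order $t^{1/d}$, and replace $(f-2)_+$ by its $P$-average on each of them. This moves mass $O(t)$ by a distance $O(t^{1/d})$. The resulting density $f'$ satisfies
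\[
\W(fP,f'P)\lesssim t^{1/p+1/d},\qquad\|f'-1\|_\infty\lesssim1,\qquad\|f'-1\|_2^2\lesssim t .
\]
With $q=1/\kappa\ge2$, it follows that $\|f'-1\|_q\lesssim t^\kappa$.

Let $p',q'$ be the conjugate exponents of $p,q$. Since $1/q'\ge1/p'-1/d$ and $q'\le2$, the Sobolev--Poincar\'e inequality on the cube gives $|\int\varphi\,(f'-1)\diff P|\lesssim t^\kappa\|\nabla\varphi\|_{p'}$ for smooth $\varphi$. By duality, there is a vector field $F$ on the cube with $\|F\|_p\lesssim t^\kappa$ and $\int\varphi\,(f'-1)\diff P=\int\nabla\varphi\cdot F\diff z$.

For $a\in[0,1]$, the law $\mu_a=(1-a)P+af'P$ has a Lebesgue density $w_a\gtrsim1-a$. This curve solves the continuity equation with velocity $F/w_a$. By (F4),
\[
\W(f'P,P)\lesssim\|F\|_p\int_0^1(1-a)^{1/p-1}\diff a\lesssim t^\kappa .
\]

(b) The density $1+\sqrt t\,(2z_1-1)$ is admissible for $\omega(t)$ and shifts the mean by $\sqrt t/6$. The uniform law on the complement of a central subcube of volume $t/2$ is also admissible. To reach it, mass of order $t$ must move a distance of order $t^{1/d}$. Hence $\omega(t)\gtrsim t^\kappa$. Together with (a), this gives $\Omega_n(\xi)\asymp t^\kappa$ for $t\le1$.

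Now let $d\ge3$, so that $d\kappa>1$. By \eqref{rbound} and (F5), $M_n\asymp n^{-1/d}$. Take $t=c\,n^{-1/(d\kappa)}$, so that $t\to0$ and $nt\to\infty$. If $c$ is small, Theorem~\ref{main}(a) with $\eta/2$ gives $\prob(|W_n/M_n-1|>\eta)\le3e^{-nt}$ for large $n$. If $c$ is large, Theorem~\ref{main}(b) gives $\prob(W_n\ge3M_n)\ge e^{-nt}/2$. Finally, $1-1/(d\kappa)=\min\{1-2/d,\ d/(d+p)\}$. \qed

\section{Supporting Results from the Literature}\label{literature}
\begin{itemize}
\item[(F1)] \citep[Theorems 4.8 and 6.15]{villani} The cost $\W^p$ is jointly convex under mixtures. For probability measures $P,Q$ and any $x_0$, $\W^p(Q,P)\le2^{p-1}\int\varrho(\cdot,x_0)^p\diff|Q-P|$.
\item[(F2)] \citep{tsybakov,polyanskiy} For $Q=fP$, we have $\int(\sqrt f-1)^2\diff P\le\KL(Q\|P)\le\chi^2(Q\|P)$ and $2\TV(Q,P)^2\le\KL(Q\|P)$. For bounded $F$, $\int F\diff Q\le\KL(Q\|P)+\log\int e^F\diff P$ (Donsker--Varadhan). For an event $A$, $Q(A)\log(1/P(A))\le\KL(Q\|P)+\log2$, and $P(A)+Q(A^c)\ge\frac12e^{-\KL(Q\|P)}$ (Bretagnolle--Huber).
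\item[(F3)] For independent symmetric $Y_i$, $\prob(\max_i|Y_i|>a)\le2\prob(|\sum_iY_i|>a)$ \citep[Proposition 2.3]{ledoux}. If a sum of $n$ i.i.d.\ variables $Y_i$ has variance $\sigma^2>0$, its distribution function is uniformly within $n\E|Y_1-\E Y_1|^3/\sigma^3$ of that of the normal law with the same mean and variance (Berry--Esseen; see \citealp{korolev}, for the constant).
\item[(F4)] \citep[Theorem 8.3.1]{ambrosio} Let $p>1$. If a weakly continuous curve $(\mu_a)_{a\in[0,1]}$ of laws on $\Real^d$ with finite $p$-th moments solves the continuity equation with velocity $v_a$, then $\W(\mu_0,\mu_1)\le\int_0^1\|v_a\|_{L^p(\mu_a)}\diff a$.
\item[(F5)] \citep{goldman} For the uniform law on $[0,1]^d$ with $d\ge3$, and any $p\ge1$, $\E W_n^p\asymp n^{-p/d}$.
\end{itemize}

\end{document}
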